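\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{assumption}[definition]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title[Sample Complexity of MTD with Diffusing Particles]{Sample Complexity of Multi-Target Detection with Diffusing Particles via Time-Lagged Second Moments}
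\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motivated by electron microscopy of molecules in solution, we study multi-target detection in a movie. Each frame is a noisy sum of tomographic projections of an unknown three-dimensional volume, whose copies rotate and translate by independent Brownian motions. The unobserved poses form a Markov chain with a uniform stationary law. Existing theory handles such dependence by comparison with the i.i.d.\ model that has the same marginals. We show that the dependent model can be strictly easier. Fix any finite-dimensional space of compactly supported volumes. For almost every diffusion tensor, if the tensor is known, the time-lagged second moments determine every volume in this space up to sign. If the tensor is unknown, these moments and the mean determine the volume up to isometry, provided that its mass is nonzero and its center of mass avoids the three principal planes of diffusion. Under these conditions, $\omega(\sigma^4)$ frames suffice on compact classes of volumes with positive mass, where $\sigma^2$ is the noise variance. For voxelized volumes this exponent is optimal, whereas the i.i.d.\ model needs at least of order $\sigma^6$ frames. The proof continues the relaxation modes of the particle analytically in the spatial frequency, around branch points at which they are exchanged.
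\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem formulation}
In \emph{multi-target detection} (MTD), a signal is estimated from noisy data that contain copies of it at unknown locations~\cite{BBLLS19}. We consider a version with unknown three-dimensional rotations and tomographic projection, in which the copies move.

A \emph{volume} is a real, compactly supported function $X\in L^2(\R^3)$, and its \emph{mass} is $\int X$. A pose $g=(R,a)\in\mathsf{SE}(3)$ acts by $(g\cdot X)(x)=X(R^{-1}(x-a))$. The field of view is the torus $\T=(\R/2\pi\Z)^2$. The operator $P$ integrates a volume along the third axis and periodizes the resulting image. We observe $M$ frames
\begin{equation}\label{eq:model}
Z_k=\sum_{i=1}^q P\big(g_k^{(i)}\cdot X\big)+\varepsilon_k,\qquad k=1,\dots,M.
\end{equation}
The number $q\ge1$ of particles is fixed and known. The $\varepsilon_k$ are Gaussian white noises on $\T$ of variance $\sigma^2$, independent of each other and of the poses. No pose is observed. The question is how fast $M$ must grow with $\sigma$ for $X$ to be recoverable.

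\begin{assumption}[Brownian poses]\label{ass:brownian}
The processes $(g_t^{(i)})_{t\ge0}$ are independent Brownian motions on $\mathsf{SE}(3)$ with generator $\sum_{\alpha,\beta=1}^6D_{\alpha\beta}E_\alpha E_\beta$. Here $E_1,E_2,E_3$ and $E_4,E_5,E_6$ are the left-invariant vector fields that rotate the particle about its own axes and translate it along them. The \emph{diffusion tensor} $D$ is symmetric and positive definite. The initial orientation and in-plane position are uniform on $\mathsf{SO}(3)\times\T$.
\end{assumption}

This is the classical description of a dilute suspension of rigid bodies of arbitrary shape~\cite{Brenner,CEW}.

\subsection{Motivating application: Imaging without particle picking}
Small molecules cannot be located reliably in cryo-electron microscopy (cryo-EM) micrographs. This led to the proposal of estimating a structure directly from the autocorrelations of the data~\cite{BBLLS23}, following Kam~\cite{Kam}. With uniform poses, the second-order autocorrelation contains only a radial power spectrum. One must therefore go to order three or higher, at a cost of at least $\sigma^6$ observations.

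In liquid-phase electron microscopy the particles tumble while they are imaged, and nanocrystals have been reconstructed from such movies by assigning orientations to frames~\cite{Park}. Model~\eqref{eq:model} idealizes this experiment in the regime where particles can be neither aligned nor tracked.

\subsection{Signal recovery from temporal dependence}

\subsubsection{The Markovian model and its i.i.d.\ counterpart}
Abraham, Balanov, Bendory and Esteve-Yag\"ue~\cite{ABBE} introduced multi-reference alignment (MRA) models whose latent group elements form a Markov chain or a mixing random field. They used them to describe the patches of an MTD measurement. They showed that convergence rates transfer from the i.i.d.\ model with the same stationary law, losing at most logarithmic factors. Their comparison suggests the following pair of models.

\begin{definition}[Markovian and induced i.i.d.\ models]\label{def:models}
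In the \emph{Markovian model} one observes $Z_1,\dots,Z_M$ from~\eqref{eq:model} under Assumption~\ref{ass:brownian}. In the \emph{induced i.i.d.\ model} one observes independent frames $Y_1,\dots,Y_M$, each distributed as $Z_1$.
\end{definition}

The induced i.i.d.\ model is cryo-EM without particle picking, with independent uniform positions and orientations. The theorems of~\cite{ABBE} bound the cost of dependence. They leave open whether dependence can lower the exponent of $\sigma$, and they do not cover rotations followed by projection and cropping or translation. We show that in~\eqref{eq:model} dependence does lower the exponent.

\subsubsection{Main assumptions and relation to prior work}
We assume that $X$ lies in a finite-dimensional linear space $V$ of volumes. The space is arbitrary, and no sparsity is imposed. We also assume that $D$ avoids a Lebesgue null set that depends on $V$. In contrast to~\cite{ABBE}, the dependence here is across time, and the particles do not interact and may overlap.

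For i.i.d.\ data, the sample complexity at high noise is governed by the lowest moment that identifies the signal~\cite{APS,BNR}. For centered projections with uniform orientations, third moments are needed, and they suffice for generic volumes in a shell model~\cite{BBEKKS}. For unknown locations without projection, recent guarantees use the bispectrum when there are no rotations~\cite{LSSY}, and two orders more than the centered problem when there are~\cite{BBE}.

Recovery from second moments is known under additional structure. Examples are a non-uniform group distribution in models without projection~\cite{ABLPSS,BEKKS}, sparse or semi-algebraic priors~\cite{BKKMS,BDES}, and two datasets with different viewing distributions~\cite{KMSX}. These works assume that individual particles have been extracted. In our setting the orientations are uniform, the locations are unknown, and the projection is present.

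Several ingredients are classical. Lagged covariances replace higher-order statistics in blind source separation~\cite{SOBI}. Our lagged moment is the intermediate scattering function of dynamic light scattering~\cite{BernePecora}, and its expansion in relaxation modes is standard~\cite{Favro,KLF}. That different eigenvalues can be branches of one analytic function is familiar from Bender and Wu~\cite{BenderWu}. To our knowledge, the uniqueness theorems below and the use of such branch points to prove them are new.

\subsection{Main contributions}
Fix a finite-dimensional space $V$ of volumes. For almost every $D$ we prove the following.
\begin{enumerate}[(i)]
\item \emph{Known diffusion tensor.} The lagged second moments determine every $X\in V$ up to sign (Theorem~\ref{thm:known}). The amplitude of a single relaxation mode already determines $X$ (Theorem~\ref{thm:mode}).
\item \emph{Unknown diffusion tensor.} Suppose that $X\in V$ has nonzero mass and that its center of mass lies on no principal plane of $D$. Then the first moment and the lagged second moments determine $X$ within $V$ up to isometry (Theorem~\ref{thm:unknown}).
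\item \emph{A gap in sample complexity.} On compact classes with positive mass, $M=\omega(\sigma^4)$ frames suffice in both cases (Theorem~\ref{thm:upper}). For voxelized volumes the exponent $4$ is optimal, and the induced i.i.d.\ model has exponent at least $6$ (Corollary~\ref{cor:gap}).
\end{enumerate}
These results concern the dependence on $\sigma$ for fixed $V$. We do not estimate the constants or give an efficient algorithm.

\subsection{Work structure}
Section~\ref{sec:prelim} expresses the lagged moments through an operator on the sphere. Sections~\ref{sec:known} and~\ref{sec:unknown} treat known and unknown tensors. Section~\ref{sec:complexity} gives the sample complexity bounds, and Section~\ref{sec:outlook} discusses open questions. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The principal frame}
Place the origin of the body frame at the center of diffusion, and align its axes with those of rotational diffusion~\cite{Brenner,CEW}. Then
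\begin{equation}\label{eq:D}
D=\begin{pmatrix}\diag(d)&B\\ B&C\end{pmatrix},\qquad 0<d_1\le d_2\le d_3,\quad B=B^\top,\quad C=C^\top .
\end{equation}
Let $\mathcal D\subset\R^{15}$ be the set of positive definite matrices of this form. ``Almost every $D$'' refers to Lebesgue measure on $\mathcal D$. Volumes are written in this frame, and its coordinate planes are the \emph{principal planes}.

Let $\Gamma$ be the group of the eight diagonal sign matrices. It acts on volumes by $X\mapsto X\circ\gamma$, and on tensors by fixing $d$ and sending
\begin{equation}\label{eq:gamma}
(B,C)\longmapsto(\det(\gamma)\,\gamma B\gamma,\ \gamma C\gamma).
\end{equation}
We write $\dist(X,X')=\inf_g\|X\circ g-X'\|_{L^2}$, where $g$ ranges over the isometries of $\R^3$. When $i,j,k$ index coordinates, they denote a permutation of $1,2,3$.

\subsection{Time-lagged moments}
Let $Z_k(\xi)=\int_\T Z_k(x)e^{-\mathrm i\xi\cdot x}dx$ for $\xi\in\Z^2$. The first moment is $\E Z_k(0)=q\int X$. The \emph{lagged second moments} are
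\begin{equation}\label{eq:T}
T_{X,D}(\xi,t)=\E\big[Z_{k+t}(\xi)\overline{Z_k(\xi)}\big],\qquad \xi\in\Z^2\setminus\{0\},\quad t=1,2,\dots
\end{equation}
They do not depend on $\sigma$, because $t\ge1$.

Write $\widehat X_r(u)=\int X(x)e^{-\mathrm iru\cdot x}dx$ for $u\in S^2$. By compact support, this is an entire function of $r$. We equip $S^2$ with its uniform probability measure, put $L_j=(e_j\times u)\cdot\nabla$, and define on $L^2(S^2)$
\begin{equation}\label{eq:H}
H(r)=H_0(d)-2\mathrm i\,rA_B+r^2\,u^\top Cu,\qquad H_0(d)=-\sum_{j=1}^3d_jL_j^2,\qquad A_B=(Bu\times u)\cdot\nabla .
\end{equation}
This operator is elliptic. For real $r$ it is self-adjoint, and it is nonnegative if $D\in\mathcal D$. Since $A_I=0$, it depends on $B$ only through the traceless part $B^\circ$. Let $\mu_r^{X,D}$ be the spectral measure of $H(r)$ in the vector $\widehat X_r$.

\begin{lemma}[Spectral form of the moments]\label{lem:spectral}
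We have $T_{X,D}(\xi,t)=q\int e^{-t\lambda}\,d\mu^{X,D}_{|\xi|}(\lambda)$. Moreover, $T_{X,D}=T_{X',D'}$ if and only if $\mu_r^{X,D}=\mu_r^{X',D'}$ for all real $r$.
\end{lemma}

\subsection{Relaxation modes}
The operator $H_0(d)$ is the Hamiltonian of the asymmetric top. We label its eigenfunctions on the convex cone $\mathcal C=\{d\in(0,\infty)^3:2d_3>d_1+d_2\}$. A tuple of real numbers is called \emph{generic} if its entries are algebraically independent over $\Q$. Almost every tuple is generic.

\begin{lemma}[Modes of the top]\label{lem:top}
For $d\in\mathcal C$, the operator $H_0(d)$ has an orthonormal basis of real eigenfunctions $\psi_n(d)$ with eigenvalues $\nu_n(d)$. They are indexed by $n=(\ell,0)$ and $n=(\ell,m,\pm)$, where $1\le m\le\ell$, and have the following properties.
\begin{enumerate}[(i)]
\item Both $\psi_n$ and $\nu_n$ are analytic in $d$. The function $\psi_n$ is a spherical harmonic of degree $\ell$, and is even or odd in each coordinate.
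\item If $d=(1,1,1+\kappa)$, then $\nu_n=\ell(\ell+1)+\kappa m^2$. In this case $\psi_n$ is the real harmonic of order $m$, with azimuthal factor $\cos m\phi$ for $+$ and $\sin m\phi$ for $-$.
\item If $d_1\ne d_2$, then $\nu_{(\ell,m,+)}\neq\nu_{(\ell,m,-)}$. If $d$ is generic, the whole spectrum is simple.
\end{enumerate}
\end{lemma}

Suppose that the spectrum of $H_0(d)$ is simple. The family $H(r)$ is self-adjoint and holomorphic of type (A), with compact resolvent. It therefore has eigenvalues $\lambda_n(r)$ and an orthonormal eigenbasis $\varphi_n(r)$ that are analytic in $r\in\R$, with $\lambda_n(0)=\nu_n$ and $\varphi_n(0)=\psi_n$~\cite[Chapter VII, Theorem 3.9]{Kato}. Hence
\begin{equation}\label{eq:amplitude}
\mu_r^{X,D}=\sum_n|c_n(X;r)|^2\,\delta_{\lambda_n(r)},\qquad c_n(X;r)=\ip{\widehat X_r}{\varphi_n(r)}.
\end{equation}
We call $\lambda_n$ the \emph{rate} and $c_n$ the \emph{amplitude} of mode $n$. A mode is \emph{regular} if $\ell+2m\ge4$. All but six modes are regular.

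\section{Known diffusion tensor: Recovery of every volume}\label{sec:known}

By~\eqref{eq:amplitude}, the moments reveal the moduli of the amplitudes. Since $X$ is real and the amplitudes are analytic, one unknown sign remains for each mode. The central result says that these infinitely many signs are not independent.

\begin{theorem}[One mode determines the volume]\label{thm:mode}
Let $V$ be a finite-dimensional space of volumes. For almost every $D\in\mathcal D$, the spectrum of $H_0(d)$ is simple and, for every regular mode $n$, the linear map $X\mapsto c_n(X;\cdot)$ is injective on $V$.
\end{theorem}

The mechanism is as follows. When $\nu_n$ and $\nu_{n'}$ nearly coincide and the two modes are coupled, their rates meet at a branch point in the complex $r$-plane. A loop around this point exchanges the modes, but leaves the entire function $\widehat X_r$ unchanged. So $c_n$ vanishes identically if and only if $c_{n'}$ does. Different pairs of modes are linked in this way at different tensors. Because $V$ is finite-dimensional, each link extends to almost every tensor.

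\begin{theorem}[Identifiability for a known tensor]\label{thm:known}
Let $V$ be a finite-dimensional space of volumes. For almost every $D\in\mathcal D$ and all $X,X'\in V$,
\[
T_{X,D}=T_{X',D}\quad\Longrightarrow\quad X'=\pm X .
\]
\end{theorem}

The first moment fixes the sign when the mass is nonzero. By taking countable unions, one null set serves for all finite voxel grids with rational vertices.

\begin{remark}[Some tensors must be excluded]\label{rem:excluded}
If $B=0$ and $C$ is diagonal, as for an ellipsoid, then $H(r)$ commutes with $\Gamma$. Changing the sign of the component of $X$ that is odd in each of the three variables then preserves all the moments~\eqref{eq:T}. The theorem relies on hydrodynamic asymmetry.
\end{remark}

\section{Unknown diffusion tensor: Joint recovery}\label{sec:unknown}

The diffusion tensor of an unknown molecule is usually unknown as well. We first show that the rates determine it, apart from the action of $\Gamma$ and the trace of $B$. The seven monomials $1$, $u_i$ and $u_ju_k$ are eigenfunctions of every $H_0(d)$, with eigenvalues $0$, $d_j+d_k$ and $4d_i+d_j+d_k$. Let $\mathcal I$ consist of these seven modes and all modes of degree $\ell\ge4$.

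\begin{theorem}[The rates determine the tensor]\label{thm:rigidity}
Let $D\in\mathcal D$ be generic, and let $D'\in\mathcal D$ satisfy $d'=d$. If $\lambda_n(\cdot\,;D')=\lambda_n(\cdot\,;D)$ for all $n\in\mathcal I$, then $(B'^\circ,C')$ is the image of $(B^\circ,C)$ under some $\gamma\in\Gamma$.
\end{theorem}

Theorem~\ref{thm:mode} ensures that every regular rate appears in the data. The following explicit condition does the same for the modes $1$ and $u_i$.

\begin{assumption}[Mass and center of mass]\label{ass:center}
We have $\int X\neq0$, and $\int x_iX(x)\,dx\ne0$ for $i=1,2,3$.
\end{assumption}

\begin{theorem}[Identifiability for an unknown tensor]\label{thm:unknown}
Let $V$ be a finite-dimensional space of volumes. The following holds for almost every $D\in\mathcal D$ and every $X\in V$ that satisfies Assumption~\ref{ass:center}. If $(X',D')\in V\times\mathcal D$ satisfies $\int X'=\int X$ and $T_{X',D'}=T_{X,D}$, then for some $\gamma\in\Gamma$,
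\[
X'=X\circ\gamma,\qquad d'=d,\qquad B'^\circ=\det(\gamma)\,\gamma B^\circ\gamma,\qquad C'=\gamma C\gamma .
\]
\end{theorem}

No genericity is required of the competing pair $(X',D')$. The ambiguity $\gamma$ consists of a choice of body axes and the usual handedness ambiguity of projection images.

\section{Sample complexity and comparison with the i.i.d.\ model}\label{sec:complexity}

\subsection{Recovery in the Markovian model}
Let $\mathcal E_V$ be the union of the null sets in Theorems~\ref{thm:known} and~\ref{thm:unknown}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $V$ be a finite-dimensional space of volumes, and let $\mathcal K\subset V$ be a compact set of volumes with positive mass. Consider the Markovian model.
\begin{enumerate}[(i)]
\item Suppose that $D\in\mathcal D\setminus\mathcal E_V$ is known. There are an estimator $\widetilde X$ and a constant $K=K(V,\mathcal K,D,q)$ such that, for all $M$ and $\sigma$,
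\[
\sup_{X\in\mathcal K}\E\|\widetilde X-X\|^2\le K\,\frac{1+\sigma^4}{M}.
\]
\item Suppose that $D$ is only known to lie in a compact set $\mathcal D_0\subset\mathcal D$. There is an estimator $\widetilde X$ such that $\E\dist(\widetilde X,X)^2\to0$ as $M/(1+\sigma^4)\to\infty$, for every $D\in\mathcal D_0\setminus\mathcal E_V$ and every $X\in\mathcal K$ satisfying Assumption~\ref{ass:center}.
\end{enumerate}
\end{theorem}

The proof only needs the noise to be centered and independent across frames and of the poses, with Fourier coefficients of variance $O(\sigma^2)$. Its spatial covariance need not be known.

\subsection{Lower bounds and the gap between the models}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $X,X'$ be volumes of equal mass, and let $D,D'\in\mathcal D$. There is a constant $K$, independent of $M$ and of $\sigma\ge1$, with the following properties.
\begin{enumerate}[(i)]
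\item In the Markovian model, the laws of the data under $(X,D)$ and $(X',D')$ are at total variation distance at most $(e^{KM/\sigma^4}-1)^{1/2}$.
\item Suppose also that $\|\widehat X_r\|=\|\widehat X'_r\|$ for all real $r$. In the induced i.i.d.\ model, the two laws are at total variation distance at most $(KM/\sigma^6)^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Dependence lowers the exponent]\label{cor:gap}
Let $V$ be spanned by the indicators of the cubes of an $L\times L\times L$ grid, where $L\ge2$. Let $\mathcal K\subset V$ be a compact set of volumes with positive mass, with nonempty interior. Let $D\in\mathcal D\setminus\mathcal E_V$ be known. As $\sigma\to\infty$, the minimax risk $\inf_{\widetilde X}\sup_{X\in\mathcal K}\E\dist(\widetilde X,X)^2$ behaves as follows.
\begin{enumerate}[(i)]
\item In the Markovian model, it tends to zero if $M=\omega(\sigma^4)$, and stays bounded away from zero if $M=o(\sigma^4)$.
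\item In the induced i.i.d.\ model, it stays bounded away from zero if $M=o(\sigma^6)$.
\end{enumerate}
\end{corollary}

The chain of poses has a fixed spectral gap that does not depend on $\sigma$. The gain therefore does not come from slow motion or from averaging nearly identical frames.

\section{Discussion and outlook}\label{sec:outlook}

\subsection{The i.i.d.\ comparison}
Corollary~\ref{cor:gap} shows that a comparison of the kind proved in~\cite{ABBE} has no general converse, even under exponential mixing. The relevant moment cutoff is that of the joint law of nearby observations, which can be smaller than that of the stationary marginal. Our results do not determine the exact exponent for static micrographs. Hard-core interactions between moving particles would add cross terms to~\eqref{eq:T}, and are also not covered.

\subsection{Stability and computation}
The rates are read off a Laplace transform, and the signs are fixed by analytic continuation. Both operations are ill-conditioned, so we expect the constant in Theorem~\ref{thm:upper} to grow quickly with $\dim V$. Any practical benefit is most plausible at low resolution. Our estimators solve nonconvex moment-matching problems, and it would be useful to have a provably efficient method.

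\subsection{Removing the dependence on $V$}
We treat $D$ as a free parameter, and the proof does not certify that a particular tensor avoids $\mathcal E_V$. Suppose that, for one fixed generic $D$, all rates $\lambda_n(r)$ were branches of a single analytic function. The same argument would then give uniqueness among all compactly supported volumes. Whether this holds for almost every $D$ is open.

\appendix
\section{Proofs}

Multiplication by a quadratic form changes the degree of a spherical harmonic by $0$ or $\pm2$. The operator $A_B=\sum_{a,b}B_{ab}u_bL_a$ is real and skew-adjoint, and changes the degree by $\pm1$. We write $A_{13}$ and $A_{33}$ for $A_B$ with $B=e_1e_3^\top+e_3e_1^\top$ and $B=e_3e_3^\top$. For a function $h=h(u_3)$,
\begin{equation}\label{eq:A}
A_{13}h=u_2u_3h',\qquad A_{33}h=0,\qquad A_{33}(u_1h)=-u_2u_3h .
\end{equation}
Let $P_\ell=P_\ell(u_3)$ be the Legendre polynomial. When $d_1=d_2$, the modes $(\ell,0)$, $(\ell,1,+)$ and $(\ell,1,-)$ are proportional to $P_\ell$, $u_1P_\ell'$ and $u_2P_\ell'$. We use the recurrences
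\begin{equation}\label{eq:legendre}
(2\ell+1)P_\ell=P'_{\ell+1}-P'_{\ell-1},\qquad (2\ell+1)u_3P'_\ell=\ell P'_{\ell+1}+(\ell+1)P'_{\ell-1}.
\end{equation}
In particular,
\begin{equation}\label{eq:A13}
\ip{A_{13}\psi_{(\ell,0)}}{\psi_{(\ell-1,1,-)}}\ne0\qquad\text{if } d_1=d_2\text{ and }\ell\ge2 .
\end{equation}

\subsection{Proofs of Lemmas~\ref{lem:spectral} and~\ref{lem:top}}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
\textbf{Step 1: The formula.} Define a unitary representation of $\mathsf{SE}(3)$ on $L^2(S^2)$ by $(\pi_r(R,a)\varphi)(u)=e^{-\mathrm iru\cdot a}\varphi(R^{-1}u)$. Write $(\xi,0)=ru_0$ with $r=|\xi|$. By the Fourier slice theorem, the Fourier coefficient of $P(g\cdot X)$ at $\xi$ is $(\pi_r(g)\widehat X_r)(u_0)$.

The representation sends $E_j$ to $-L_j$ and $E_{3+j}$ to $-\mathrm iru_j$. The commutator $[L_a,u_b]$ is antisymmetric in $a,b$, and $B$ is symmetric. So the generator in Assumption~\ref{ass:brownian} is sent to $-H(r)$. By left invariance, $g_{k+t}=g_kh_t$ with $h_t$ independent of $g_k$, and $\E\,\pi_r(h_t)=e^{-tH(r)}$.

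For $\xi\neq0$, the contributions of different particles are independent and centered, so they give no cross terms. For one particle, the translation phases of $g_k$ cancel and $R_k^{-1}u_0$ is uniform on $S^2$. Hence $T_{X,D}(\xi,t)=q\ip{e^{-tH(r)}\widehat X_r}{\widehat X_r}$.

\textbf{Step 2: From lattice radii to all radii.} Suppose that $T_{X,D}=T_{X',D'}$. Applying the Weierstrass approximation theorem in the variable $e^{-\lambda}\in(0,1]$, we find that the spectral measures agree at every radius $r=|\xi|>0$. For $p\ge0$, the moment
\[
m_p(r)=\int\lambda^p\,d\mu^{X,D}_r=\int_{S^2}(H(r)^p\widehat X_r)(u)\,\widehat X_r(-u)\,du
\]
extends to an entire function of exponential type. The numbers $a^2+b^2$ with integers $a\ge1$ and $0\le b\le\sqrt a$ are distinct. So there are at least a constant times $\rho^{3/2}$ lattice radii below a large $\rho$. By Jensen's formula, a nonzero function of exponential type has only $O(\rho)$ zeros there. Thus the two pairs have the same $m_p(r)$ for all $p$ and $r$.

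Fix a real $r$. The function $\widehat X_r$ and the coefficients of $H(r)$ are real analytic on $S^2$, so Cauchy's estimates give $m_p(r)\le K_r^{p+1}(2p)!$. Hence $\sum_pm_p(r)^{-1/(2p)}=\infty$. This is Carleman's condition, under which a measure on $[0,\infty)$ is determined by its moments. The converse implication follows from Step~1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:top}]
Put $\bar d=(d_1+d_2)/2$ and $e=(d_2-d_1)/2$. Then
\[
H_0(d)=-\bar d\,\Delta_{S^2}-(d_3-\bar d)L_3^2-e(L_2^2-L_1^2).
\]
Group the real spherical harmonics by the degree, the sign $\pm$ and the parity of $m$, counting $m=0$ as $+$. The functions in a group have the same parity in each coordinate. On each group $H_0(d)$ is tridiagonal, and its off-diagonal entries are nonzero multiples of $e$. The block has simple spectrum when $e\neq0$, as a Jacobi matrix. It also has simple spectrum when $e=0$, because $d_3>\bar d$. Labelling its eigenvalues in increasing order gives (i) and (ii).

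Let $e\ne0$. For even $m$, the $-$ block is the $+$ block with its first row and column removed. For odd $m$, the two blocks differ only in the first diagonal entry, by a nonzero multiple of $e$. In both cases the spectra strictly interlace, which proves the first part of (iii).

Together with (ii), this shows that no two functions $\nu_n$ coincide identically. On the harmonics of degree at most any given bound, the discriminant of $H_0(d)$ is therefore a nonzero polynomial in $d$. Its coefficients are rational, so it does not vanish at a generic $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mode}}
We work on the connected set $\mathcal P$ of all $D=(d,B,C)$ with $d\in\mathcal C$ and $B,C$ real symmetric. It contains almost all of $\mathcal D$. Positivity of $D$ plays no role in this proof. Let $V_\C$ be the complexification of $V$. When $H_0(d)$ has simple spectrum, put
\[
N_n(D)=\{X\in V_\C:\ c_n(X;\cdot)\equiv0\}.
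\]
We link the following pairs of modes.
\begin{center}
\begin{tabular}{cllll}
\toprule
 & $n$ & $n'$ & $W$ & $S$ changes the sign of\\
\midrule
(a) & $(\ell,m,\pm)$, $m\ge2$ & $(\ell+2,m-1,\pm)$ & $u_1u_3$ & $u_2$\\
(b) & $(\ell,1,+)$ & $(\ell+2,0)$ & $u_1u_3$ & $u_2$\\
(c) & $(\ell,1,-)$ & $(\ell+2,0)$ & $u_2u_3$ & $u_1$\\
(d) & $(\ell,2,+)$ & $(\ell+2,0)$ & $u_1^2-u_2^2$ & $u_2$\\
(e) & $(3,1,-)$ & $(4,0)$ & $-2\mathrm iA_{13}$ & $u_1$ and $u_3$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Exchange of modes]\label{lem:exchange}
For each pair in the table there is a nonempty open set $U\subset\mathcal P$ such that $N_n(D)=N_{n'}(D)$ for every $D\in U$ at which $H_0(d)$ has simple spectrum.
\end{lemma}

\begin{proof}
Choose $B$ and $C$ so that $H(r)=H_0(d)+zW$. In cases (a)--(d) we have $B=0$ and $z=r^2$. In case (e) we have $C=0$ and $z=r$. The involution $S$ commutes with $H_0(d)$ and $W$. Let $\mathcal S$ be its eigenspace containing $\psi_n$ and $\psi_{n'}$. It contains exactly one mode from each $\pm$ pair.

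\textbf{Step 1: A resonance.} Let $\ell,\ell'$ be the degrees of $n,n'$, and let $m,m'$ be their orders. Put
\[
\kappa=\frac{\ell'(\ell'+1)-\ell(\ell+1)}{m^2-m'^2}>0 .
\]
At $d=(1,1,1+\kappa)$ the two modes have the same eigenvalue $\nu$. Let $E\subset\mathcal S$ be the corresponding eigenspace within $\mathcal S$. It is finite-dimensional. Its modes have distinct orders, since $\nu$ and the order determine the degree.

The matrix element $w=\ip{W\psi_n}{\psi_{n'}}$ is nonzero. In case (e) this follows from~\eqref{eq:A13}. In the other cases $w$ is a nonzero multiple of a Clebsch--Gordan coefficient that couples degrees $\ell$ and $2$ to the top degree $\ell+2$. Such coefficients never vanish.

We claim that $W$ couples $n$ and $n'$ to no other mode of $E$. Put $\delta=m-m'$. The only candidates have order $m+\delta$ (for $n$) or $m'-\delta$ (for $n'$, in case (a) only). A candidate of order $m+\delta$ has degree $\ell''\ge\ell-(\ell'-\ell)$. Its eigenvalue exceeds $\nu$, because
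\[
\kappa\big((m+\delta)^2-m^2\big)>\kappa(m^2-m'^2)=\ell'(\ell'+1)-\ell(\ell+1)>\ell(\ell+1)-\ell''(\ell''+1).
\]
In case (a), a candidate of order $m'-1$ has degree at most $\ell'$ or equal to $\ell'+2$. In the first case its eigenvalue is below $\nu$. In the second it is above $\nu$, because $\kappa(2m'-1)<4\ell+6<4\ell'+6$. This proves the claim.

\textbf{Step 2: A loop that exchanges the modes.} Let $G(\zeta)$ be the compression of $-L_3^2+\zeta W$ to $E$. By Step~1, $G(0)$ has simple spectrum, and $G(\zeta)$ has an invariant $2\times2$ block with eigenvalues
\[
\tfrac12(m^2+m'^2)\pm\sqrt{\tfrac14(m^2-m'^2)^2+\zeta^2|w|^2}.
\]
The matrix $G(\zeta)$ has a multiple eigenvalue for only finitely many $\zeta\in\C$. Choose a loop based at $0$ that avoids these points and winds once around exactly one of the two branch points. Along it, the eigenvalue $m^2$ is continued to $m'^2$.

Now take $d=(1,1,1+\kappa+s)$ and $z=s\zeta$. By first-order perturbation theory, the eigenvalues of $H|_{\mathcal S}$ near $\nu$ are those of a matrix $\nu+s(G(\zeta)+O(s))$, uniformly for $\zeta$ on the loop. Fix a small $s>0$. We obtain a loop in the $z$-plane along which $\nu_n$ is continued to $\nu_{n'}$ through algebraically simple eigenvalues of $H|_{\mathcal S}$.

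\textbf{Step 3: Removing the symmetry.} The property just obtained is stable under small changes of $d$. We may therefore assume that $H_0(d)$ has simple spectrum. The points where the continued eigenvalue belongs to the spectrum of $H|_{\mathcal S^\perp}$ form, locally, the zero set of a holomorphic function. This set does not contain the starting point, so it is discrete along the whole loop by the identity theorem. After a small deformation of the loop, the continued eigenvalue is algebraically simple for the full operator. If $z=r^2$, lift the loop to the $r$-plane, where it again begins and ends at $0$.

Simplicity along a compact path is an open condition on $D$. So for all $D$ in an open subset of $\mathcal P$, there is a rank-one Riesz projection $\Pi(r)$ of $H(r)$ that is holomorphic along the loop, begins as the projection onto mode $n$, and ends as the projection onto mode $n'$. Since $r\mapsto\widehat X_r$ is entire, $\Pi(r)\widehat X_r$ is holomorphic along the loop. Its initial germ vanishes if and only if its final germ does. Hence $X\in N_n(D)$ if and only if $X\in N_{n'}(D)$.
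\end{proof}

We now prove the theorem in three steps.

\textbf{Step 1: From an open set to almost every tensor.} Normalize $\varphi_n(r)$ near $r=0$ by $\ip{\varphi_n(r)}{\psi_n}=1$. This does not change $N_n(D)$. The perturbation in~\eqref{eq:H} changes degrees by at most two. So each Taylor coefficient of $\varphi_n(r)$ is a finite combination of the $\psi_{n''}$. The coefficients are analytic functions on $\mathcal P$ divided by products of differences $\nu_n-\nu_{n''}$.

Thus $N_n(D)$ is the kernel of a matrix with $\dim V$ columns and countably many rows, whose entries are quotients of real-analytic functions on $\mathcal P$. Each minor vanishes either identically or only on a null set. The rank is therefore constant outside a null set. The same holds for the matrix of $n'$, and for the two matrices stacked together. We have $N_n(D)=N_{n'}(D)$ exactly when these three ranks agree. By Lemma~\ref{lem:exchange}, for each pair in the table they agree on a set of positive measure, and hence almost everywhere.

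\textbf{Step 2: All regular modes are linked.} Cases (a)--(c) link $(\ell,m,\pm)$ to $(\ell+2m,0)$. Case (d) then links $(\ell+4,0)$ to $(\ell+2,0)$ for every $\ell\ge2$. Case (e) links $(5,0)$ to $(4,0)$. Consequently, for almost every $D$, all modes with $\ell+2m\ge4$ have the same kernel $N(D)$.

\textbf{Step 3: The common kernel is zero.} Let $X\in N(D)$. For every real $r$, the function $\widehat X_r$ lies in the span of the six eigenfunctions that are not regular. Therefore
\begin{equation}\label{eq:wedge}
\widehat X_r\wedge H(r)\widehat X_r\wedge\dots\wedge H(r)^6\widehat X_r=0\qquad\text{for all }r\in\R .
\end{equation}
This is a system of equations that are polynomial in $D\in\C^{15}$ and homogeneous in $X\in V_\C$. Projective space is complete, so the set of $D$ for which it has a nonzero solution is Zariski closed.

This set omits the point $d=0$, $B=0$, $C=e_1e_1^\top$. Indeed, there $H(r)$ is multiplication by $r^2u_1^2$. If $X\ne0$, then $\widehat X_r$ is a nonzero analytic function on $S^2$ for some $r\neq0$, and its products with the powers of $u_1^2$ are linearly independent. The closed set is thus proper, and its real points form a null set. Hence $N(D)=\{0\}$ for almost every $D$. \hfill$\square$

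\subsection{Proof of Theorem~\ref{thm:known}}
Take $D$ as in Theorem~\ref{thm:mode} and fix a regular mode $n$. For small real $r$ the eigenvalue $\lambda_n(r)$ is simple. By Lemma~\ref{lem:spectral} and~\eqref{eq:amplitude}, we then have $|c_n(X;r)|=|c_n(X';r)|$.

The antiunitary map $(J\varphi)(u)=\overline{\varphi(-u)}$ commutes with $H(r)$, so $J\varphi_n(r)=\omega(r)\varphi_n(r)$ with $|\omega(r)|=1$. It also fixes the Fourier transform of every real volume. It follows that $c_n=\omega(r)\overline{c_n}$ for both $X$ and $X'$. The two amplitudes thus lie on one real line through the origin and have equal moduli. Hence
\[
c_n(X-X';r)\,c_n(X+X';r)=0
\]
for all small real $r$. Both factors are analytic, so one vanishes identically. Theorem~\ref{thm:mode} gives $X'=\pm X$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:rigidity}}
Write $\theta=(B^\circ,C)$, which has $11$ coordinates, and expand $\lambda_n(r)=\sum_p\lambda_n^{(p)}r^p$. Each $\lambda_n^{(p)}$ is a polynomial in $\theta$. It is homogeneous of degree $p$ when $B$ has weight $1$ and $C$ has weight $2$. It is $\Gamma$-invariant, because the change of variables $u\mapsto\gamma u$ implements~\eqref{eq:gamma} on $H(r)$.

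Put $b_1=B_{22}-B_{33}$, $b_2=B_{33}-B_{11}$ and $b_3=B_{11}-B_{22}$. An element $\gamma\in\Gamma$ multiplies $b_i$ by $\det\gamma$, multiplies $B_{jk}$ by $\gamma_i$, and multiplies $C_{jk}$ by $\gamma_j\gamma_k$. Thus $\lambda_n^{(2)}$ is a linear combination of the nine invariants $C_{ii}$, $b_i^2$ and $B_{jk}^2$. Explicitly,
\begin{equation}\label{eq:l2}
\lambda_n^{(2)}=\ip{u^\top Cu\,\psi_n}{\psi_n}+4\ip{\mathcal R_nA_B\psi_n}{A_B\psi_n},
\end{equation}
where $\mathcal R_n$ equals $(\nu_n-H_0)^{-1}$ on $\psi_n^\perp$ and annihilates $\psi_n$. Similarly,
\begin{equation}\label{eq:l4}
\lambda_n^{(4)}=\sum_{j<k}\alpha_{n,jk}C_{jk}^2+\beta_n(B,C)+(\text{a quadratic in the }C_{ii})+(\text{a quartic in }B).
\end{equation}
Here $\alpha_{n,jk}=4\ip{\mathcal R_nu_ju_k\psi_n}{u_ju_k\psi_n}$, and $\beta_n$ is linear in $C$ and quadratic in $B$.

The \emph{column} of a monomial in the entries of $B$ and $C$ is the sequence, indexed by $n$, of its coefficients in the $\lambda_n^{(p)}$. We separate columns by their poles in $d$.

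For $\ell\ge4$, put $d^\ell=(1,1,1+2\ell)$. At this point, the only other modes of degree between $\ell-2$ and $\ell+2$ that share the eigenvalue of $(\ell,0)$ are $(\ell-1,1,\pm)$. Near $d^\ell$, the equation $\nu_{(\ell,0)}=\nu_{(\ell-1,1,-)}$ defines a surface $\Sigma_\ell$. It is a graph over $(d_1,d_2)$, because the derivative of the difference with respect to $d_3$ is $-1$. Let $\Sigma_\ell^*$ be its part where $d_1\neq d_2$. By Lemma~\ref{lem:top}(iii), the mode $(\ell-1,1,+)$ is not resonant on $\Sigma_\ell^*$.

\begin{lemma}[Separation by poles]\label{lem:poles}
Let $a^0,\dots,a^J$ be columns. Suppose that for each $\ell\ge4$ and $n=(\ell,0)$, at the points of $\Sigma_\ell^*$ near $d^\ell$, the entry $a_n^0$ has a pole and $a_n^1,\dots,a_n^J$ are analytic. Then, for every generic $d\in(0,\infty)^3$, the column $a^0$ is not a linear combination of the others, even on the modes of degree at least $4$.
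\end{lemma}

\begin{proof}
In a rational basis of harmonic polynomials, the perturbation recursion uses only field operations, and the factor $\mathrm i$ occurs to even powers. For modes of a fixed degree, $a_n^j$ is therefore a rational function over $\Q$ of $d$ and $\nu_n$. The sums $\sum_n\nu_n^sa_n^j$ over the modes of that degree belong to $\Q(d)$. By the Vandermonde determinant, these sums, for $s\ge0$, satisfy the same linear relations in $j$ as the individual entries.

So a relation at one generic $d$ gives a relation $\sum_jy_j(d)a^j_n(d)=0$ with $y_j\in\Q[d]$ and $y_0\ne0$. It is valid at all generic $d$ and for all modes of degree at least $4$. Generic points are dense, so the hypothesis forces $y_0=0$ on $\Sigma_\ell^*$ near $d^\ell$.

Divide $y_0$ by the largest possible power of $d_1-d_2$. By continuity, the quotient vanishes on $\Sigma_\ell$ near $d^\ell$. The eigenvalues are homogeneous in $d$, so $\Sigma_\ell$ contains a segment of the line $\R d^\ell$. The quotient thus vanishes on infinitely many lines in the plane $d_1=d_2$. It is then divisible by $d_1-d_2$, a contradiction.
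\end{proof}

The lemma applies to generic $d$ in any order, so its conclusions are preserved by permuting the axes. Fix a generic $d$. Let $\mathcal Y\subset\C^{11}\times\C^{11}$ be the variety of pairs $(\theta,\theta')$ with $\lambda_n^{(p)}(\theta)=\lambda_n^{(p)}(\theta')$ for all $p$ and all $n\in\mathcal I$. The proof has four steps.

\textbf{Step 1: The nine invariants of weight two agree on $\mathcal Y$.} Their differences give a linear relation among the coefficients in~\eqref{eq:l2}. Take $n=(\ell,0)$. By parity, $\ip{A_B\psi_n}{\psi_{(\ell-1,1,-)}}$ is a multiple of $B_{13}$. By~\eqref{eq:A13}, the multiple is nonzero near $d^\ell$. So the coefficient of $B_{13}^2$ has a pole on $\Sigma_\ell^*$, and no other coefficient in~\eqref{eq:l2} does. Lemma~\ref{lem:poles} gives $B_{13}'^2=B_{13}^2$. Permuting the axes gives the same for $B_{12}$ and $B_{23}$.

For the other six invariants we use the seven monomial modes. Their coefficients are rational in $d$ and have no pole at $d=(1,1,1)$. For diagonal $B$ we have $A_Bu_i=b_iu_ju_k$. At $d=(1,1,1)$, formula~\eqref{eq:l2} then gives
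\[
\lambda^{(2)}_{1}=\frac{\tr C}{3},\qquad
\lambda^{(2)}_{u_i}=\frac{\tr C+2C_{ii}-b_i^2}{5},\qquad
\lambda^{(2)}_{u_ju_k}=\frac{3\tr C-2C_{ii}}{7}+\frac{9b_i^2-4(b_1^2+b_2^2+b_3^2)}{21}.
\]
Suppose that these forms vanish when $C_{ii}$ and $b_i^2$ are replaced by $x_i$ and $y_i$. The first gives $\sum x_i=0$, the second gives $y_i=2x_i$, and the third gives $x_i=0$. The forms thus have rank six at $(1,1,1)$, and hence at generic $d$.

Since $b_1+b_2+b_3=0$, the squares $b_i^2$ determine the vector $b$ up to one sign. We conclude that on $\mathcal Y$,
\begin{equation}\label{eq:tau}
C'_{ii}=C_{ii},\qquad B'^\circ=\tau B^\circ .
\end{equation}
Here $\tau$ is one of $16$ sign patterns. It multiplies the diagonal of $B$ by a sign $\tau_0$, and $B_{jk}$ by a sign $\tau_{jk}$.

\textbf{Step 2: The case $B=0$.} We first show that the $3\times3$ matrix $(\alpha_{n,jk})$ with rows $n=1,u_1,u_2$ is invertible. Its entries are rational in $d$. The monomial $u_1u_2u_3$ has eigenvalue $4(d_1+d_2+d_3)$, so
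\[
\alpha_{1,jk}=\frac{-4}{15(4d_i+d_j+d_k)},\qquad \alpha_{u_i,jk}=\frac{-4}{35(4d_i+3d_j+3d_k)} .
\]
The remaining entries $\alpha_{u_i,ij}$ involve $(d_j+d_k-H_0)^{-1}$ on the span of $u_ju_1^2$, $u_ju_2^2$ and $u_ju_3^2$. On this span, $H_0$ has the eigenvalues
\[
d_i+d_k,\qquad 2d_j+5(d_i+d_k)\pm2\sqrt{4(d_i-d_k)^2+(d_j-d_i)(d_j-d_k)} .
\]
A rational function may be tested at any point, and we take $d=(9,-13,1)$. The $d_i$ are distinct, and the three radicands $960$, $564$ and $1824$ are not squares. So the only singular entries are $\alpha_{1,12}$ and $\alpha_{u_1,23}$.

Multiply the first row by $d_1+d_2+4d_3$ and the second by $4d_1+3d_2+3d_3$. At the chosen point, each of these rows then has exactly one nonzero entry, in column $12$ and column $23$ respectively. Since $\alpha_{u_2,13}\neq0$, the determinant is not the zero function. It is therefore nonzero at generic $d$.

Now let $(\theta,\theta')\in\mathcal Y$ with $B^\circ=0$. By~\eqref{eq:tau} and~\eqref{eq:l4}, we have $C_{jk}'^2=C_{jk}^2$. Put $Q=u^\top Cu-\frac13\tr C$. The constant mode has
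\[
\lambda_1^{(6)}=\int_{S^2}Q\,(H_0^{-1}Q)^2\,du .
\]
This invariant cubic is a polynomial in the $C_{ii}$ and $C_{jk}^2$ plus a multiple of $C_{12}C_{13}C_{23}$. The multiple is positive, because the eigenvalues of the $u_ju_k$ are positive. So the product $C_{12}C_{13}C_{23}$ also agrees. Hence $C'=\gamma C\gamma$ for some $\gamma\in\Gamma$.

\textbf{Step 3: The column of $B_{33}B_{13}C_{13}$ is not spanned by the three columns $\alpha_{jk}$.} We apply Lemma~\ref{lem:poles}. Let $n=(\ell,0)$, and write $\psi=\psi_n$, $\psi'=\psi_{(\ell-1,1,-)}$ and $Q=u_1u_3$. The entries $\alpha_{n,jk}$ involve only the degrees $\ell$ and $\ell\pm2$, so they are analytic near $d^\ell$.

The three perturbations $-2\mathrm iA_{33}$, $-2\mathrm iA_{13}$ and $2Q$ are self-adjoint and have zero diagonal matrix elements. So the coefficient of $B_{33}B_{13}C_{13}$ is the sum of $\ip{W_1\mathcal R_nW_2\mathcal R_nW_3\psi}{\psi}$ over their six orderings $(W_1,W_2,W_3)$. By parity, only $A_{13}$ couples $\psi$ to a resonant mode, namely $\psi'$. Reversed orderings contribute equal real terms. Up to an analytic function, the coefficient is thus a nonzero constant times
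\[
\frac{\ip{A_{13}\psi}{\psi'}\;\ip{(A_{33}\mathcal R_nQ+Q\mathcal R_nA_{33})\psi}{\psi'}}{\nu_{(\ell,0)}-\nu_{(\ell-1,1,-)}} .
\]
It remains to check that the numerator is nonzero at $d^\ell$. The first factor is nonzero by~\eqref{eq:A13}. In the second factor we may take $\psi=P_\ell$, so that $A_{33}\psi=0$. By~\eqref{eq:legendre},
\[
(2\ell+1)\,QP_\ell=\frac{\ell+1}{2\ell+3}\,u_1P'_{\ell+2}+\Big(\frac{\ell+2}{2\ell+3}-\frac{\ell-1}{2\ell-1}\Big)u_1P'_\ell-\frac{\ell}{2\ell-1}\,u_1P'_{\ell-2}.
\]
The middle coefficient is positive. The operator $\mathcal R_n$ multiplies the last two terms by $-1/(2\ell)$ and $1/(2\ell-2)$ respectively, so both coefficients become negative. By~\eqref{eq:A} and~\eqref{eq:legendre}, both $A_{33}(u_1P'_\ell)$ and $A_{33}(u_1P'_{\ell-2})$ have a negative component along $u_2P'_{\ell-1}$. The term of degree $\ell+2$ contributes nothing. The two contributions have the same sign, so the second factor is nonzero.

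\textbf{Step 4: Conclusion.} By Step~2, the equations~\eqref{eq:l4} for $n=1,u_1,u_2$ can be solved for the three differences $C_{jk}'^2-C_{jk}^2$. Using~\eqref{eq:tau}, they take the form
\begin{equation}\label{eq:three}
C_{jk}'^2-C_{jk}^2=F^\tau_{jk}(\theta,C').
\end{equation}
Here $F^\tau_{jk}$ is a polynomial of degree at most one in $C'$, and all of its terms have degree at least two in $B$. Hence $\theta'$ stays bounded on $\mathcal Y$ when $\theta$ does. In other words, the projection $(\theta,\theta')\mapsto\theta$ is proper on $\mathcal Y$.

The variety $\mathcal Y$ and its irreducible components are defined over the algebraic closure of $\Q(d)$. If $D$ is generic, the coordinates of $\theta$ are algebraically independent over this field. So the pair in the theorem lies on a component $\mathcal Y_1$ whose projection is dominant. By properness, this projection is surjective. By irreducibility, \eqref{eq:tau} holds on $\mathcal Y_1$ with a single pattern $\tau$.

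Choose $\theta_0=(0,C_0)$, where all off-diagonal entries of $C_0$ are nonzero. By Step~2, $\mathcal Y_1$ contains $(\theta_0,\gamma\theta_0)$ for some $\gamma\in\Gamma$. Applying $\gamma$ to the second factor, we may assume that it contains $(\theta_0,\theta_0)$.

Near this point, the implicit function theorem shows that~\eqref{eq:tau} and~\eqref{eq:three} define a holomorphic graph over $\theta$, on which $C'=C+O(|B^\circ|^2)$. Since $\dim\mathcal Y_1\ge11$, the component coincides locally with this graph. Let $G_{jk}$ be the part of $C_{jk}'^2-C_{jk}^2$ that is quadratic in $B$. By~\eqref{eq:three}, it is a polynomial in $\theta$. Comparing the terms of~\eqref{eq:l4} that are quadratic in $B$ gives
\[
\sum_{j<k}\alpha_{n,jk}\,G_{jk}(\theta)=\beta_n(B,C)-\beta_n(\tau B,C)\qquad\text{for all }n\in\mathcal I .
\]
If $\tau_{13}\ne\tau_0$, the coefficient of $B_{33}B_{13}C_{13}$ in this identity contradicts Step~3. Permuting the axes, we obtain $\tau_{12}=\tau_{13}=\tau_{23}=\tau_0$.

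The element $-I\in\Gamma$ changes the sign of $B$ and fixes $C$, so we may assume that $\tau$ is the identity. Then $\theta'=\theta$ solves~\eqref{eq:three}. By local uniqueness and irreducibility, $\mathcal Y_1$ is the diagonal. Undoing the applications of $\Gamma$ gives $\theta'\in\Gamma\theta$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:unknown}}
Enlarge $V$ to a $\Gamma$-invariant finite-dimensional space. Let $D$ be generic and satisfy the conclusions of Theorems~\ref{thm:mode} and~\ref{thm:known} for this space. By Lemma~\ref{lem:spectral}, the two pairs have the same spectral measures $\mu_r$.

\textbf{Step 1: $d'=d$.} Put $v=\int xX(x)\,dx$, so that $\widehat X_r=\int X-\mathrm i\,r\,v\cdot u+O(r^2)$. Let $\chi$ be real and continuous, with compact support in $(0,\infty)$. Since $H(r)1=r^2u^\top Cu$, we have $\chi(H(r))1=O(r^2)$. Therefore
\[
\lim_{r\to0}r^{-2}\int\chi^2\,d\mu_r=\|\chi(H_0)(v\cdot u)\|^2=\frac13\sum_{i=1}^3v_i^2\,\chi(d_j+d_k)^2 .
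\]
The same formula holds for $(X',D')$. By Assumption~\ref{ass:center}, the measure $\sum_iv_i^2\delta_{d_j+d_k}$ has three distinct atoms. They must be the three numbers $d_j'+d_k'$. Both triples are ordered, so $d'=d$.

\textbf{Step 2: The rates in $\mathcal I$ agree.} No amplitude $c_n(X;\cdot)$ with $n\in\mathcal I$ vanishes identically. For the constant mode, $c_n(X;0)=\pm\int X$. For the mode $u_i$, we have $\ip{1}{\varphi_n(r)}=\ip{H(r)1}{\varphi_n(r)}/\lambda_n(r)=O(r^2)$, and so $|c_n(X;r)|=|rv_i|/\sqrt3+O(r^2)$. All other modes in $\mathcal I$ are regular, and Theorem~\ref{thm:mode} applies to them.

Thus, for each $n\in\mathcal I$ and all small $r\neq0$, the measure $\mu_r$ has an atom at $\lambda_n(r;D)$. This number must be an eigenvalue for $D'$ too. The only such eigenvalue near $\nu_n$ is $\lambda_n(r;D')$, so the two rates coincide.

\textbf{Step 3: Conclusion.} Theorem~\ref{thm:rigidity} gives $\gamma\in\Gamma$ that relates the two tensors. The change of variables $u\mapsto\gamma u$ shows that $(X'\circ\gamma,D)$ has the spectral measures $\mu_r$. By Theorem~\ref{thm:known}, $X'\circ\gamma=\pm X$. The masses are equal and nonzero, so the sign is $+$. \hfill$\square$

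\subsection{Proof of Theorem~\ref{thm:upper}}
\textbf{Step 1: Estimating the moments.} A noiseless frame is a bounded $L^2(\T)$-valued function of the orientations and in-plane positions. These form a stationary diffusion on the compact connected manifold $(\mathsf{SO}(3)\times\T)^q$, with a symmetric elliptic generator. Its time-one transition operator therefore has norm $\rho<1$ on centered $L^2$ functions.

For $t<M$, put
\[
\widetilde T(\xi,t)=\frac1{M-t}\sum_{k=1}^{M-t}Z_{k+t}(\xi)\overline{Z_k(\xi)} .
\]
This is an unbiased estimator of~\eqref{eq:T}. Each summand has variance $O(1+\sigma^4)$. Two summands whose indices differ by $s>t$ share no noise, and their covariance is $O(\rho^{s-t})$. So, for $M\ge2t$ and uniformly on $\mathcal K$,
\begin{equation}\label{eq:variance}
\E|\widetilde T(\xi,t)-T_{X,D}(\xi,t)|^2\le K_t\,(1+\sigma^4)/M .
\end{equation}
The average of the $Z_k(0)$ estimates $q\int X$ with variance $O(\sigma^2/M)$.

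\textbf{Step 2: Part (i).} Consider the symmetric bilinear forms $\mathcal B_{\xi,t}(U,U')=q\operatorname{Re}\ip{e^{-tH(r)}\widehat U_r}{\widehat U'_r}$ on $V$, where $r=|\xi|$. They satisfy $T_{X,D}-T_{X',D}=\mathcal B(X-X',X+X')$. By Theorem~\ref{thm:known}, they have no common zero with $U\ne0$ and $U'\ne0$.

The product of two unit spheres in $V$ is compact. So there are a finite set $F$ of pairs $(\xi,t)$ and a constant $c>0$ such that
\[
\|T_{X,D}-T_{X',D}\|_{\ell^2(F)}\ge c\,\|X-X'\|\,\|X+X'\|\qquad\text{for all }X,X'\in V .
\]
Since the masses are positive, $\|X+X'\|\ge c'>0$ on $\mathcal K\times\mathcal K$. Let $\widetilde X$ minimize $\|T_{X',D}-\widetilde T\|_{\ell^2(F)}$ over $X'\in\mathcal K$. Then
\[
cc'\,\|\widetilde X-X\|\le2\,\|\widetilde T-T_{X,D}\|_{\ell^2(F)} .
\]
Now apply~\eqref{eq:variance}. The finitely many smaller values of $M$ are covered by increasing $K$, since $\mathcal K$ is bounded.

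\textbf{Step 3: Part (ii).} Enumerate the first moment and the moments~\eqref{eq:T} as a sequence $(T_a)_{a\ge1}$. Use the metric $\Delta(T,T')=\sum_a2^{-a}\min(1,|T_a-T_a'|)$, and estimate moments with $t\ge M$ by zero. By Step~1, the empirical sequence converges to the true one in probability as $M/(1+\sigma^4)\to\infty$.

The moment sequence depends continuously on $(X',D')\in\mathcal K\times\mathcal D_0$. Let $(\widetilde X,\widetilde D)$ minimize its distance to the empirical sequence. Fix $\eta>0$. On the compact set where $\dist(X',X)\ge\eta$, the distance to the true sequence is positive by Theorem~\ref{thm:unknown}, and hence bounded below. So $\dist(\widetilde X,X)<\eta$ with probability tending to one. The loss is bounded, and the claim follows. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
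The mean of a frame is a constant determined by the mass, so it is the same under both hypotheses. Subtract it. The noiseless frames $S_k$ are then centered and satisfy $\|S_k\|\le b$ for a constant $b$. Let $\mathbb P_0$ be the law of pure noise.

\textbf{Part (i).} Let $\mathbb P$ be the law under either hypothesis, and let $(S_k^*)$ be an independent copy of $(S_k)$. The Gaussian likelihood ratio gives
\[
1+\chi^2(\mathbb P\,\|\,\mathbb P_0)=\E\exp\Big(\sigma^{-2}\sum_{k=1}^M\ip{S_k}{S_k^*}\Big).
\]
We use Hoeffding's inequality for Markov chains~\cite[Theorem 1]{FJS}. If $(w_k)$ is a stationary chain whose transition operator has norm $\rho<1$ on centered $L^2$ functions, and $h$ is bounded and centered, then
\[
\E\exp\Big(s\sum_{k=1}^Mh(w_k)\Big)\le\exp\Big(\frac{1+\rho}{1-\rho}\cdot\frac{Ms^2\|h\|_\infty^2}{2}\Big).
\]
Apply this to the product of the two pose chains, with $h=\ip{S}{S^*}$ and $s=\sigma^{-2}$. We obtain $\chi^2(\mathbb P\,\|\,\mathbb P_0)\le e^{KM/\sigma^4}-1$. Total variation is at most $\frac12\sqrt{\chi^2}$, and the triangle inequality completes the proof.

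\textbf{Part (ii).} We follow the standard moment argument~\cite{APS,BNR}. Let $S,S'$ be centered noiseless frames under the two hypotheses. Let $p,p'$ be the densities of one noisy frame with respect to $\mathbb P_0$. Jensen's inequality gives $p'\ge e^{-b^2/(2\sigma^2)}$. Hence
\[
\chi^2(p\,\|\,p')\le e^{b^2/(2\sigma^2)}\int(p-p')^2\,d\mathbb P_0
=e^{b^2/(2\sigma^2)}\sum_{n\ge1}\frac{\|\E S^{\otimes n}-\E S'^{\otimes n}\|^2}{n!\,\sigma^{2n}} .
\]
By translation invariance, the covariance of $S$ is diagonal in the Fourier basis. The coefficient at $\xi\ne0$ has variance $q\|\widehat X_{|\xi|}\|^2$. So the terms $n=1,2$ vanish, and the right side is $O(\sigma^{-6})$. The Kullback--Leibler divergence is at most $\chi^2$ and adds over independent frames. Pinsker's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
The upper bound is Theorem~\ref{thm:upper}(i). For the lower bounds, note that $\|\widehat X_r\|^2$ is a linear function of the discrete autocorrelation of the voxel values. The coefficient of a lag in $\{-(L-1),\dots,L-1\}^3$ depends only on its orbit under the symmetries of the cube. There are $\binom{L+2}{3}<L^3$ such orbits.

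Thus the radial power spectrum factors through a polynomial map from $V$ to a space of smaller dimension. By the constant rank theorem, some fiber of this map contains a curve in the interior of $\mathcal K$. The mass is constant on this curve, since it is positive and its square is $\|\widehat X_0\|^2$.

A nonzero element of $V$ has only finitely many isometric copies in $V$. Indeed, it jumps across faces in all three coordinate directions, and an isometry must carry these faces into grid planes. The curve therefore contains $X,X'$ with $\dist(X,X')>0$.

By Theorem~\ref{thm:lower}, the total variation distance between their laws tends to zero in the stated regimes. Le Cam's two-point argument then bounds the limit inferior of the minimax risk below by $\dist(X,X')^2/8$.
\end{proof}

\end{document}
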